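# A Necessary and Sufficient Condition for the Convergence of On-Line Gradient Methods with Constant Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two-layer feedforward neural networks, we determine exactly the training inputs for which every bounded sequence of the on-line gradient method with a small constant step size converges to a cycle, whatever the analytic energy function. The condition is that a skew form on the linear relations among the inputs vanishes, apart from terms that come from parallel inputs. For generic inputs in $\mathbb R^n$, $n\ge2$, this allows at most $n+1$ examples. When the inputs are unrestricted, one tanh neuron with the square error and one fixed training set can be chaotic for every sufficiently small step size.

**Key words:** on-line gradient method; feedforward neural network; constant step size; limit cycle; chaos.

**Classification:** AMS(2020) 68T07, 65K05, 37N40

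## 1. Introduction

The on-line gradient method (OGM) changes the weights after each training example, and it is often run with a constant step size. Wu and Xu [1] proved its convergence for two-layer networks with the square error. Li, Wu and Zhang [2] extended this to all nonnegative energy functions with bounded first and second derivatives. Both papers require linearly independent inputs. For dependent inputs, nonconvex convergence theorems usually let the step size tend to zero [3], impose a growth condition, or give only approximate stationarity [4].

With dependent inputs the examples may conflict, so the natural limit is a cycle, with one limit point for each position in the sweep. Luo [5] proved convergence to a cycle for linear networks. The survey [6, §1.2], which is mainly about convex problems, describes it as the behaviour for differentiable components and small constant steps. This paper determines when it holds without convexity, and so finds the condition that replaces linear independence in [2]. It also shows how badly convergence can fail for the usual activation and energy functions.

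Several ideas have earlier sources. Baillon, Combettes and Cominetti [7] showed that the cycles of periodic projections onto three or more convex sets have no variational characterization, in contrast with two sets. Our condition is analogous to reciprocity, which gives a nonlinear electrical network a potential [8]. The second-order expansion of a sweep, with a modified energy and a Lie bracket, appears in [9, 10]. Complicated behaviour of gradient methods is known for large steps [11] and for nonsmooth losses [12]. In Section 4 the problem is analytic and fixed, and the step size is arbitrarily small.

Section 2 constructs a Lyapunov function when the condition holds, and nonconvergent sequences when it fails. Section 3 contains the weak and strong convergence theorems and a count of the admissible examples. Section 4 treats the usual activation and energy functions.

## 2. Preliminary Theorems

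The network has $n$ input nodes and one output node. The training examples are $\{\xi^j,O^j\}_{j=1}^J\subset\mathbb R^n\times\mathbb R$, with $\xi^j\ne0$ and repetitions allowed. As in [2], the energy function is

$$E(\omega)=\sum_{j=1}^JE_j(\omega\cdot\xi^j),$$

where the $E_j$ are twice differentiable. We write $M=\max_j\sup|E_j''|$. OGM with step size $\eta>0$ is

$$\omega^{mJ+j}=\omega^{mJ+j-1}-\eta E_j'(\omega^{mJ+j-1}\cdot\xi^j)\xi^j,\qquad 1\le j\le J,\quad m\ge0.\tag{2.1}$$

Let $T$ be the map $\omega^{mJ}\mapsto\omega^{(m+1)J}$ of one sweep, and let $\Delta^m=\omega^{(m+1)J}-\omega^{mJ}$. The sequence *converges to a cycle* if $\omega^{mJ}$ converges. Then $\omega^{mJ+j}$ converges for every $j$.

Define the space of *relations* and a skew form by

$$\mathcal R=\Big\{a\in\mathbb R^J:\sum_ja_j\xi^j=0\Big\},\qquad \Omega(a,b)=\sum_{i<k}(a_ib_k-a_kb_i)\,\xi^i\cdot\xi^k.$$

We use the following conditions, of which the first two are from [2].

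(B1) The inputs are linearly independent, that is, $\mathcal R=0$.

(B2) The $E_j$ are nonnegative, and $E_j'$ and $E_j''$ are bounded.

(C1) $\Omega(a,b)=0$ for all $a,b\in\mathcal R$.

(C2) There is a matrix $B^0$, with $B^0_{ik}=0$ whenever $\xi^i$ and $\xi^k$ are not parallel, such that $\Omega(a,b)=a^TB^0b$ for all $a,b\in\mathcal R$.

**Remark 1** Clearly (B1) implies (C1), and (C1) implies (C2). If no two inputs are parallel, then $B^0$ is diagonal and hence symmetric, so (C2) is the same as (C1). This is the case for distinct examples with a threshold input. The conditions depend on the order. If $\xi,\zeta$ are neither parallel nor orthogonal, then $(\xi,\xi,\zeta,\zeta)$ satisfies (C1), while $(\xi,\zeta,\xi,\zeta)$ violates (C2).

Let $X$ be the matrix with rows $\xi^j$, so that $\mathcal R^\perp$ is the range of $X$. Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $XX^T$, and put $K=\frac12(L-L^T)$. Then

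$$L=K+\tfrac12(XX^T-D),\qquad a^TKb=-\tfrac12\Omega(a,b).\tag{2.2}$$

One sweep is the unique solution of the triangular system

$$z=X\omega+Ld,\qquad d_j=-\eta E_j'(z_j),\qquad T\omega=\omega+X^Td.\tag{2.3}$$

Call the inputs *bad* if, for $\eta=1$, there are real analytic energies with arbitrarily small $M$ for which some bounded sequence (2.1) has $\inf_m\|\Delta^m\|>0$. An example with constant energy has no effect. The component of $\omega$ orthogonal to the remaining inputs has no effect either. In constructing counterexamples we may therefore pass to a sublist of the inputs and assume that it spans $\mathbb R^n$.

We shall specify energies through smooth functions $\psi_j$ with small $\sup|\psi_j''|$, by setting

$$E_j\big(y-\tfrac12\|\xi^j\|^2\psi_j'(y)\big)=-\psi_j(y)+\tfrac14\|\xi^j\|^2\psi_j'(y)^2.\tag{2.4}$$

At this argument $E_j'=-\psi_j'(y)$, and $\sup|E_j''|\le2\sup|\psi_j''|$. By (2.2), the system (2.3) with $\eta=1$ becomes

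$$y=\tfrac12X(\omega+T\omega)+Kd,\qquad d_j=\psi_j'(y_j),\qquad T\omega-\omega=X^Td.\tag{2.5}$$

**Lemma 2.1** *Suppose that (C2) holds, and let $B=-\frac12(B^0+D)$. Then $L=B+XY^T+ZX^T$ for some $J\times n$ matrices $Y,Z$.*

**Proof** Let $A=L-B$, and let $\Pi$ be the orthogonal projection onto the range of $X$. By (2.2), $(I-\Pi)A(I-\Pi)=0$. Hence $A=\Pi A+(I-\Pi)A\Pi$, which has the required form. □

**Lemma 2.2** *Let $a,b$ be a basis of $\mathcal R$ with $\Omega(a,b)\ne0$. Suppose that there are numbers $g_j$, all nonzero, with*

$$\sum g_ja_j^2=\sum g_ja_jb_j=\sum g_jb_j^2=0.\tag{2.6}$$

*Then the inputs are bad.*

**Proof** Let $h=\operatorname{diag}(1/g_j)$. By (2.6), $h^{-1}\mathcal R\subset\mathcal R^\perp$. Thus $hX$ maps $\mathcal N=\ker(X^ThX)$ bijectively onto $\mathcal R$.

Take $\psi_j(y)=\frac12H_{jj}y^2$, where $H=\varepsilon h+\varepsilon^2sI$. The energies (2.4) are quadratic, with $M=O(\varepsilon)$. Equation (2.5) gives $T-I=\frac\varepsilon2A(T+I)$, where

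$$A=\varepsilon^{-1}X^T(I-HK)^{-1}HX=X^ThX+\varepsilon(X^ThKhX+sX^TX)+O(\varepsilon^2).$$

The compression of the coefficient of $\varepsilon$ to the plane $\mathcal N$ is $A_1+sA_2$, with $A_1$ skew and nonzero and $A_2$ positive definite. For $s$ in a small interval $[-s_0,s_0]$, its eigenvalues are nonreal and have real part $\frac s2\operatorname{tr}A_2$.

The eigenvalue $0$ of the symmetric matrix $X^ThX$ is semisimple. By first-order perturbation theory, the two eigenvalues of $A$ near $0$ are those of a matrix $\varepsilon(A_1+sA_2)+O(\varepsilon^2)$, uniformly in $s$. For small $\varepsilon$ they are nonreal, and their real part changes sign on $[-s_0,s_0]$. Choose $s$ so that they are purely imaginary.

Then $T$ has nonreal eigenvalues of modulus one. On an invariant plane it is linearly conjugate to a nontrivial rotation. Every nonzero orbit in this plane has the required properties. □

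**Lemma 2.3** *Suppose that the indices split into sets $S_1,S_2,S_3$ with $|S_1|=1$ and $|S_2|,|S_3|\ge2$. Suppose also that, for some nonzero numbers $\lambda_j$,*

$$\mathcal R=\{c:\ c_j=\lambda_j\beta_i\ (j\in S_i),\ \ \beta_1+\beta_2+\beta_3=0\}.$$

*If $\Omega\ne0$ on $\mathcal R$, then the inputs are bad.*

**Proof** We construct a circle of critical points along which OGM drifts.

*The circle.* The coordinates $x_j=\lambda_j\,\omega\cdot\xi^j$ identify $\mathbb R^n$ with the space of vectors $x$ whose sums over $S_1,S_2,S_3$ are equal. Put

$$(\theta_1,\theta_2,\theta_3)=(0,\pi/3,-\pi/3),\qquad \beta_i(t)=\cos2(t-\theta_i).$$

Then $\sum\beta_i(t)=0$. Let the coordinate in $S_1$ be $\cos t$. For $i=2,3$, let the first two coordinates in $S_i$ be

$$\cos\theta_i\cos(t-\theta_i),\qquad -\sin\theta_i\sin(t-\theta_i)-(|S_i|-2)\kappa\beta_i(t),\tag{2.7}$$

and let the others be $\kappa\beta_i(t)$. All three sums equal $\cos t$, so this defines a curve $\omega(t)$.

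We have $\beta_i=2\cos^2(t-\theta_i)-1=1-2\sin^2(t-\theta_i)$. For small $\kappa>0$, the second expression in (2.7) is therefore a function of $\sin(t-\theta_i)$ with nonzero derivative on $[-1,1]$. It follows that the curve is an embedded circle $\Gamma$, and that there are $\chi_j\in C_c^\infty(\mathbb R)$ with

$$\chi_j'(x_j(t))=\beta_i(t)\qquad(j\in S_i).$$

Put $\Psi(\omega)=\sum\chi_j(x_j)$ and $\varphi(y)=(\lambda_j\chi_j'(\lambda_jy_j))_j$. Then $\nabla\Psi=X^T\varphi(X\omega)$. On $\Gamma$,

$$c(t):=\varphi(X\omega(t))=a\cos2t+b\sin2t$$

for a basis $a,b$ of $\mathcal R$. Hence $\nabla\Psi=0$ on $\Gamma$, and $\Omega(c,\dot c)=2\Omega(a,b)\ne0$.

*The kernel of the Hessian.* Let $h_j=\chi_j''(x_j(t))$. In the coordinates $x$, a kernel vector $p$ satisfies $h_jp_j=\gamma_i$ on $S_i$, with $\sum\gamma_i=0$. The tangent vector $\dot x$ is one such vector.

For $i=2,3$, the first two $h_j$ in $S_i$ are nonzero multiples of $\cos(t-\theta_i)$ and $\sin(t-\theta_i)$, and the others equal $1/\kappa$. At most one of them vanishes. So the vectors on $S_i$ for which $h_jp_j$ is independent of $j$ form a line, spanned by the restriction of $\dot x$.

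Subtract a multiple of $\dot x$ to make $p=0$ on $S_2$. Then all three sums of $p$ vanish. Thus $p=0$ on $S_1$, and all $\gamma_i$ are zero. On $S_3$ we have $p=\mu\dot x$, with $\mu\sin t=\mu\dot\beta_3(t)=0$. Since $\sin t$ and $\dot\beta_3$ have no common zero, $\mu=0$. The kernel is therefore the tangent line of $\Gamma$. In particular, $\operatorname{dist}(\omega,\Gamma)\le C\|\nabla\Psi(\omega)\|$ on a compact neighbourhood $W$ of $\Gamma$.

*Absence of fixed points.* Take $\psi_j(y)=\varepsilon\chi_j(\lambda_jy)$. By (2.5), a fixed point $\omega\in W$ of $T$ satisfies

$$\nabla\Psi(\omega)+\varepsilon X^T\varphi'(X\omega)K\varphi(X\omega)=O(\varepsilon^2).$$

Hence $\omega=\omega(t)+O(\varepsilon)$ for some $t$. Take the scalar product with $\dot\omega(t)$, which lies in the kernel of the Hessian. This gives $\varepsilon\,\dot c^TKc=O(\varepsilon^2)$, which is impossible for small $\varepsilon$.

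*A trapped orbit.* We use the persistence theorem [13, Theorem 4.1]: if a diffeomorphism has a compact normally hyperbolic invariant manifold, then every $C^1$-close diffeomorphism has a nearby invariant manifold. By the Hessian computation, $\Gamma$ is normally hyperbolic for the time-one map of $\dot\omega=\nabla\Psi$.

Since $T=I+\varepsilon\nabla\Psi+O(\varepsilon^2)$ in $C^1$, the iterate $T^k$ with $k=\lfloor1/\varepsilon\rfloor$ tends to this time-one map in $C^1$. So $T^k$ has an invariant circle tending to $\Gamma$. The intermediate iterates approximate the flow, which fixes $\Gamma$. Thus an entire orbit of $T$ stays in $W$, where $\|T\omega-\omega\|$ has a positive minimum.

For fixed small $\varepsilon$, the last two steps survive $C^1$-small changes of $T$. We may therefore replace the $E_j$ by their convolutions with a narrow Gaussian. These are analytic and have $M=O(\varepsilon)$. □

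**Lemma 2.4** *Let $a,b\in\mathcal R$ satisfy $\Omega(a,b)\ne0$, and let $U$ be the union of their supports. Suppose that $a,b$ span the relations supported in $U$. The inputs are bad in each of the following cases:*

*(a) the two supports are disjoint;*

*(b) no two inputs indexed by $U$ are parallel.*

**Proof** Pass to $U$. Group the nonzero vectors $(a_j,b_j)$ by proportionality into sets $S_1,\dots,S_q$, where $q\ge2$. Write $(a_j,b_j)^T=\lambda_jv_i$ on $S_i$. Then (2.6) reads

$$\sum_iG_iv_iv_i^T=0,\qquad G_i=\sum_{j\in S_i}g_j\lambda_j^2.$$

If no $S_i$ is a singleton, we can choose nonzero $g_j$ with all $G_i=0$. This covers (a), since every nonzero relation has at least two terms. If $q\ge4$, any three of the $v_iv_i^T$ form a basis of the symmetric $2\times2$ matrices. So there is a dependence with all $G_i\ne0$. In both situations Lemma 2.2 applies.

Each $U\setminus S_i$ supports a nonzero relation, so in case (b) it has at least three elements. The only possibility left is $q=3$ with exactly one singleton. Rescale so that $v_1+v_2+v_3=0$, and apply Lemma 2.3. □

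**Theorem 2.1** *Suppose that (C2) holds. There is $\varepsilon_0>0$, depending only on the inputs, with the following property. If $\eta M\le\varepsilon_0$, then there are a $C^1$ function $V$ and a bi-Lipschitz map $v$ of $\mathbb R^n$ such that $v^m=v(\omega^{mJ})$ satisfies*

$$\|v^{m+1}-v^m+\eta\nabla V(v^m)\|\le\tfrac14\|v^{m+1}-v^m\|,\tag{2.8}$$

$$V(v^{m+1})\le V(v^m)-\tfrac1{2\eta}\|v^{m+1}-v^m\|^2.\tag{2.9}$$

*If the $E_j$ are analytic, so is $V$. If (C1) and (B2) hold, then $V$ can be taken bounded below.*

**Proof** Let $\varepsilon=\eta M$ and $f(z)=(-\eta E_j'(z_j))_j$, so that $f$ is $\varepsilon$-Lipschitz. Take $B,Y,Z$ from Lemma 2.1. Below, $C$ depends only on the inputs. For small $\varepsilon$, the equations

$$d=f(X\omega+Ld),\qquad \delta=f(Xv+B\delta)$$

have unique solutions $d(\omega)$ and $\delta(v)$, and both are $C\varepsilon$-Lipschitz.

The second equation splits over the classes of parallel inputs. For a class $P$ with direction $e$, the components $\delta_j$ with $j\in P$ depend only on $e\cdot v$. Hence $\sum_{j\in P}\delta_j\xi^j$ is $e$ times a function of $e\cdot v$, and so is a gradient. Summing over the classes gives a function $V$ with

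$$X^T\delta(v)=-\eta\nabla V(v).$$

If the $E_j$ are analytic, then $V$ is analytic by the implicit function theorem.

Set $v(\omega)=\omega+Y^Td(\omega)$, which is bi-Lipschitz for small $\varepsilon$. Put $\Delta=T\omega-\omega=X^Td$. Lemma 2.1 gives

$$d=f(Xv+Bd+Z\Delta).$$

Therefore $\|d-\delta(v)\|\le C\varepsilon\|\Delta\|$. Consequently

$$\|\Delta+\eta\nabla V(v)\|\le C\varepsilon\|\Delta\|,\qquad \|v(T\omega)-v(\omega)-\Delta\|\le C\varepsilon\|\Delta\|.$$

For small $\varepsilon$ these imply (2.8), and $\eta\nabla V$ is $\frac12$-Lipschitz. With $s=v^{m+1}-v^m$ we obtain

$$\eta\big(V(v^{m+1})-V(v^m)\big)\le\eta\nabla V(v^m)\cdot s+\tfrac14\|s\|^2\le-\tfrac12\|s\|^2,$$

which is (2.9).

Under (C1), take $B=-D/2$. Differentiation shows that we may choose

$$V(v)=\sum_j\Big[E_j(z_j)-\frac\eta4\|\xi^j\|^2E_j'(z_j)^2\Big],\qquad\text{where}\quad z_j-\frac\eta2\|\xi^j\|^2E_j'(z_j)=v\cdot\xi^j.$$

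This is bounded below by (B2). □

**Theorem 2.2** *If (C2) fails, then the inputs are bad.*

**Proof** Assume that they are not bad. Choose one representative in each parallel class. Let $\mathcal R_0$ consist of the relations supported on the representatives, and $\mathcal R_P$ of those supported in the class $P$. Then

$$\mathcal R=\mathcal R_0\oplus\bigoplus_P\mathcal R_P,$$

and each $\mathcal R_P$ is spanned by two-term relations.

First, $\Omega=0$ on $\mathcal R_0$. To see this, choose a maximal independent set of representatives. Expanding each other representative in this set gives a basis of $\mathcal R_0$. Any two basis vectors span the relations on the union of their supports, so Lemma 2.4(b) applies.

Second, $\Omega(\mathcal R_P,\mathcal R_{P'})=0$ for $P\ne P'$, by Lemma 2.4(a).

Third, $\Omega(a,b)=0$ whenever $a\in\mathcal R_P$ and $b\in\mathcal R_0$ vanishes on $P$. By linearity we may assume that $a$ has support $\{i,k\}$ and that $b$ has minimal support. If $\xi^i$ is outside the span of the inputs in $\operatorname{supp}b$, Lemma 2.4(a) applies. Otherwise there is a relation $c$ supported in $\operatorname{supp}b\cup\{i\}$ with $c_i=a_i$. Then $c-a$ is supported in $\operatorname{supp}b\cup\{k\}$. Lemma 2.4(b) gives $\Omega(c,b)=\Omega(c-a,b)=0$, so again $\Omega(a,b)=0$.

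Now decompose arbitrary relations as $a=a^0+\sum a^P$ and $b=b^0+\sum b^P$. By the first two facts,

$$\Omega(a,b)=\sum_P\big[\Omega(a^P,b^P)+\Omega(a^P,b^0)+\Omega(a^0,b^P)\big].$$

The restriction $a|_P$ determines both $a^P$ and $a^0|_P$. By the third fact, the bracket indexed by $P$ is a bilinear form in $a|_P$ and $b|_P$ alone. Extending each of these forms to $\mathbb R^P$ gives the blocks of a matrix $B^0$ as in (C2). □

**Theorem 2.3** *If (C1) fails, then for $\eta=1$ there are energies satisfying (B2), with arbitrarily small $M$, for which some sequence (2.1) has $\inf_m\|\Delta^m\|>0$.*

**Proof** Obtain a basis of $\mathcal R$ by expanding the inputs in a maximal independent set. The form $\Omega$ is nonzero on some pair of basis vectors. Passing to the union of their supports, we may assume that $\mathcal R$ has an orthonormal basis $a,b$ with all $a_j^2+b_j^2>0$ and with $\kappa=\frac12\Omega(a,b)>0$.

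Let $c(t)=a\cos t+b\sin t$. The projection of $Kc$ onto $\mathcal R$ is $\kappa\dot c$. So there is a smooth $2\pi$-periodic $u(t)$ with $Xu+Kc=\kappa\dot c$. Choose $w$ with all $w\cdot\xi^j\ne0$, and put

$$\omega(t)=tw+\varepsilon u(t),\qquad d(t)=\varepsilon c(t)+X(X^TX)^{-1}\big(\omega(t+\tau)-\omega(t)\big),\qquad z=X\omega+Ld.$$

Both $d$ and $\dot z$ are periodic. For $\tau=0$ we have $z=tXw+\varepsilon(\kappa\dot c-\frac12Dc)$, and hence

$$\int_0^{2\pi}d_j\dot z_j\,dt=-\pi\varepsilon^2\kappa(a_j^2+b_j^2)<0.$$

Choose $\varepsilon$ small, and then $\tau\in(0,\varepsilon)$ so small that these integrals remain negative. Then $|\dot z_j|\ge\frac12|w\cdot\xi^j|$ and $|d_j|+|\dot d_j|\le C\varepsilon$.

Define $E_j'(z_j(t))=-\chi(t)d_j(t)$, where $\chi$ is smooth, vanishes for $t\le-1$, and equals $1$ for $t\ge0$. For $t\ge0$, the function $E_j(z_j(t))$ gains a positive amount in each period. So $E_j$ is bounded below, and after adding a constant it satisfies (B2) with $M=O(\varepsilon)$. By (2.3), $T\omega(t)=\omega(t+\tau)$ for $t\ge0$. These increments have norm at least $\tau(\|w\|-C\varepsilon)>0$. □

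## 3. Convergence Theorems

The results of Section 2 give convergence theorems whose hypotheses on the inputs are also necessary.

**Theorem 3.1** (weak convergence theorem) *The following are equivalent.*

*(i) Condition (C1) holds.*

*(ii) There is $\varepsilon_0>0$ such that, whenever (B2) holds and $\eta M\le\varepsilon_0$, every sequence (2.1) satisfies $\Delta^m\to0$.*

*In that case $\varepsilon_0$ can be chosen so that $\sum_m\|\Delta^m\|^2<\infty$.*

**Proof** Under (C1), sum (2.9) and use the lower bound for $V$. The converse is Theorem 2.3. □

**Theorem 3.2** (strong convergence theorem) *The following are equivalent.*

*(i) Condition (C2) holds.*

*(ii) There is $\varepsilon_0>0$ such that, whenever the $E_j$ are real analytic and $\eta M\le\varepsilon_0$, every bounded sequence (2.1) converges to a cycle.*

*(iii) For each energy satisfying (B2) there is $\eta_0>0$ such that, for $\eta<\eta_0$, every bounded sequence (2.1) satisfies $\Delta^m\to0$.*

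**Proof** Assume (C2). Along a bounded sequence $V$ is bounded, so (2.9) gives (iii). Moreover, (2.8) and (2.9) imply

$$V(v^m)-V(v^{m+1})\ge\tfrac25\|\nabla V(v^m)\|\,\|v^{m+1}-v^m\|,$$

and $V(v^{m+1})=V(v^m)$ only if $v^{m+1}=v^m$. By [14, Theorem 3.2], a sequence with these two properties for an analytic $V$ either converges or tends to infinity. This proves (ii).

Assume that (C2) fails. Then (ii) fails by Theorem 2.2. To disprove (iii), for each $k\ge1$ take energies $e_j^k$ from that theorem with $|(e_j^k)''|\le1/k$.

Multiply them by a fixed cutoff function, dilated so widely that the orbit is unchanged. For a wide enough dilation the second derivatives are at most $C/k$, with $C$ an absolute constant. Replacing $e(x)$ by $\sigma^2e(x/\sigma)$ rescales the orbit and preserves this bound. So we may assume that the supports, and all arguments used by the orbit, lie in $[-1,1]$.

Choose $w$ with all $|w\cdot\xi^j|\ge3$, and set

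$$E_j(x)=C'+\sum_{k\ge1}k\,e_j^k(x-k\,w\cdot\xi^j).$$

The summands have disjoint supports and are uniformly bounded in $C^2$. Thus (B2) holds for large $C'$. For $\eta=1/k$, the $k$-th orbit translated by $kw$ contradicts (iii). □

**Theorem 3.3** *Let $r$ be the rank of the inputs.*

*(i) If $J\le r+1$, then (C1) holds for every order.*

*(ii) If $J>2r$, then (C1) fails for every order. The bound $2r$ is sharp.*

*(iii) If $n\ge2$ and $J\ge n+2$, then (C1) and (C2) fail for all inputs outside a proper algebraic subset of $(\mathbb R^n)^J$.*

**Proof** (i) A skew form on a space of dimension at most one is zero.

(ii) Under (C1), the invertible triangular matrix $L+\frac12D=K+\frac12XX^T$ maps $\mathcal R$ into $\mathcal R^\perp$. Hence $J-r\le r$. For sharpness, take one orthonormal basis followed by another. For $a\in\mathcal R$ put $\hat a=\sum_{j\le r}a_j\xi^j=-\sum_{j>r}a_j\xi^j$. Then $\Omega(a,b)=-\hat a\cdot\hat b+\hat a\cdot\hat b=0$.

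(iii) Let $a,b$ be the relations that expand $\xi^{n+1},\xi^{n+2}$ in $\xi^1,\dots,\xi^n$. Then $\Omega(a,b)$ is a rational function of the inputs. It equals $1$ when $\xi^1,\dots,\xi^n$ are orthonormal and $\xi^{n+1}=\xi^{n+2}=\xi^1$, so it is generically nonzero. Generic inputs are also pairwise nonparallel, and Remark 1 applies. □

## 4. Applications of Convergence Theorems

We begin with a comparison with [2]. Under (B1), $X^T$ is injective. So $\Delta^m\to0$ forces $d\to0$ in (2.3), and Theorem 3.1 recovers the conclusion $\nabla E(\omega^i)\to0$ of [2]. The strong convergence theorem of [2] also assumes uniform convexity on all of $\mathbb R^n$, which taken literally is incompatible with the bounded gradient in (B2). Theorem 3.2 needs no convexity.

The sigmoids and three of the error functions listed in [2] are

$$g(x)=(1+e^{-x})^{-1},\quad \tanh x,\quad \tfrac2\pi\arctan x,\quad \operatorname{erf}x,\tag{4.1}$$

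$$\rho(s)=\tfrac12s^2,\quad \ln(1+s^2),\quad \ln\cosh s.\tag{4.2}$$

**Proposition 4.1** *Let $E_j(x)=\rho(O^j-g(x))$, with $g,\rho$ from (4.1), (4.2) and $O^j\in g(\mathbb R)$. If (C2) holds, then for all sufficiently small $\eta$, OGM converges to a cycle from every initial weight.*

**Proof** Let $g(t_j)=O^j$. Then $E_j'(x)=\theta(x)(x-t_j)$ with $0\le\theta\le M$. If $\eta M\|\xi^j\|^2\le1$, each step is a convex combination of the identity and the projection onto $\{\omega\cdot\xi^j=t_j\}$.

By Meshulam's theorem [15], the orbit of a point under the semigroup generated by the orthogonal projections onto finitely many affine subspaces of $\mathbb R^n$ is bounded. The OGM sequence lies in the convex hull of such an orbit. Now apply Theorem 3.2. □

For these same functions, some condition on the inputs is indispensable. Write $E_j(x)=\phi(x,O^j)$ with $\phi\in C^\infty(\mathbb R^2)$. Call $\phi$ *full at* $\omega^*$ if no nonzero finite sum

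$$\ell(f)=\sum_{|\alpha|\ge1}c_\alpha\,\partial^\alpha f(\omega^*)$$

is nonnegative on all the functions $\omega\mapsto\phi(\omega\cdot\xi,O)$, where $(\xi,O)\in\mathbb R^{n+1}$.

**Proposition 4.2** *The following functions are full at every $\omega^*\ne0$:*

*(a) $\frac12(O-g(x))^2$, with $g$ real analytic and not a polynomial;*

*(b) $\rho(1-g(x))$, with $g,\rho$ from (4.1), (4.2);*

*(c) $\rho(O-x)$, with $\rho$ any nonconvex $C^\infty$ function satisfying (B2).*

Case (b) is two-class classification. Indeed, the input $\xi$ with desired output $1$ has the same energy as $-\xi$ with desired output $g(-\infty)$.

**Proof** Put $p_k(\xi)=\sum_{|\alpha|=k}c_\alpha\xi^\alpha$. If $\omega^*\cdot\xi=1$, the value of $\ell$ on $f(s\,\omega\cdot\xi)$ is

$$\Lambda_f(s)=\sum_{k\ge1}p_k(\xi)s^kf^{(k)}(s).$$

Suppose that $f$ is analytic and not a polynomial, and that $\Lambda_f\equiv0$. Comparing Taylor coefficients gives $\sum_kp_k(\xi)\,m(m-1)\cdots(m-k+1)=0$ for infinitely many $m$. Hence all $p_k(\xi)$ vanish. If this holds for every such $\xi$, then $\ell=0$ by homogeneity.

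Now let $\ell$ be nonnegative on the family in question.

(a) Its value is affine in $O$, so the coefficient $-\Lambda_g$ of $O$ vanishes. Thus $\ell=0$.

(b) Let $f=\rho(1-g)$. Then $s^kf^{(k)}(s)\to0$ as $|s|\to\infty$, for every $k\ge1$. Integration by parts gives

$$0\le\int_0^{\pm\infty}\Lambda_f(s)\frac{ds}s=\big(f(\pm\infty)-f(0)\big)\sum_k(-1)^{k-1}(k-1)!\,p_k(\xi).$$

Since $f(+\infty)<f(0)<f(-\infty)$, both integrals vanish. Hence $\Lambda_f\equiv0$ and $\ell=0$.

(c) Suppose that $\ell\ne0$. Take the largest $k$ with $p_k\ne0$, and take $\xi$ with $p_k(\xi)\ne0$. Replace $\xi$ by $s\xi$, adjust $O$ to keep the argument of $\rho$ fixed, and let $s\to\pm\infty$. We find that $\rho^{(k)}$ does not change sign, and that it vanishes if $k=1$.

If $k=2$, then $\rho$ is convex, because a nonnegative concave function on $\mathbb R$ is constant. If $k\ge3$, take a nonnegative bump $\chi$ equal to $1$ near $0$. Since $\rho'$ is bounded, $\int\rho^{(k)}(x)\chi(x/R)\,dx=O(R^{2-k})$. So $\rho^{(k)}=0$, and (B2) makes $\rho$ constant. Each case contradicts nonconvexity. □

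The next theorem says that the Taylor expansion of a sweep obeys only one constraint: its first term is a gradient.

**Theorem 4.1** *Let $\phi$ be full at $\omega^*$, and let $N\ge1$. Let $F_1,\dots,F_s:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be polynomial maps such that all $F_i(0,\cdot)$ equal the same gradient field. Then there are one finite training set, independent of $\eta$, and $s$ orders of it whose sweeps satisfy*

$$T_i(\omega^*+u)=\omega^*+u+\eta\big(F_i(\eta,u)+r_i(\eta,u)\big).\tag{4.3}$$

*Here $r_i$ is smooth, and its Taylor polynomial of degree $N$ at $(0,0)$ is zero.*

**Proof** Consider smooth germs $u+\eta F(\eta,u)$ with $F(0,\cdot)$ a gradient, composed at fixed $\eta$. Identify two germs when the Taylor polynomials of $F$ of degree $N$ agree. They form a Lie group $\mathcal G$ of $(N+1)$-jets of diffeomorphisms in the variables $(\eta,u)$, and $\mathcal G$ is diffeomorphic to a vector space.

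Each example $p=(\xi,O)$ gives an element $t_p\in\mathcal G$, depending smoothly on $p$. We allow $\xi=0$, which gives the identity and can be deleted afterwards. Let $S$ be the semigroup generated by the $t_p$. We show that $S=\mathcal G$. Step 2 below is the maximal-rank argument of control theory. Step 3 adapts the saturation argument for nilpotent groups found in [16].

*Step 1: commutators.* Let $\mathcal G_k$ consist of the elements $u+O(\eta^k)$, so that $\mathcal G_1=\mathcal G$ and $\mathcal G_{N+2}$ is trivial. The commutator of elements with leading terms $\eta^{k-1}A(u)$ and $\eta B(u)$ is $u\pm\eta^k[A,B]+O(\eta^{k+1})$, where $[A,B]=B'A-A'B$. Thus $\mathcal G$ is nilpotent, and the vector space $\mathcal Z_k=\mathcal G_k/\mathcal G_{k+1}$ is central in $\mathcal G/\mathcal G_{k+1}$.

Every polynomial vector field is a sum of brackets of polynomial gradients. For gradients this follows from $\nabla\partial_1\psi=[\nabla u_1,\nabla\psi]$. In general it follows from

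$$\big[\alpha(\xi\cdot u)\xi,\ (\zeta\cdot u)\zeta\big]+(\xi\cdot\zeta)\nabla\big(\alpha(\xi\cdot u)\,\zeta\cdot u\big)=2(\xi\cdot\zeta)\,\alpha(\xi\cdot u)\zeta,$$

because the right sides, with $\alpha$ a polynomial, span all polynomial fields. So for $k\ge2$, every element of $\mathcal Z_k$ is a sum of commutators $[x,y]$ with $x\in\mathcal G_{k-1}$. By descending induction, every element of $\mathcal G_2$ is a product of commutators.

*Step 2: $S$ has an interior point.* Fullness says that the images of the $t_p$ in $\mathcal Z_1$ lie in no closed half-space through $0$. Hence they generate $\mathcal Z_1$ as a convex cone. Since $t_0$ is the identity, their derivatives with respect to $p$ also span $\mathcal Z_1$.

For a word $w=(p_1,\dots,p_m)$, let $t_w=t_{p_1}\cdots t_{p_m}$. Let $V_w$ be the image of the differential of this product, right-translated to the Lie algebra $\mathfrak g$. Then

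$$V_{ww'}=V_w+\operatorname{Ad}(t_w)V_{w'}.\tag{4.4}$$

So $\mathfrak h=\sum_wV_w$ is invariant under every $\operatorname{Ad}(t_p)$. These maps are unipotent, so it is also invariant under every $\operatorname{ad}(\log t_p)$.

A subset of a nilpotent Lie algebra that spans it modulo $[\mathfrak g,\mathfrak g]$ generates it. Here that quotient is $\mathcal Z_1$, by Step 1. Applied to the $\log t_p$, this shows that $\mathfrak h$ is an ideal. Applied to $\mathfrak h$, it then gives $\mathfrak h=\mathfrak g$.

If $V_w$ has maximal dimension, (4.4) yields $V_w\supset\operatorname{Ad}(t_w)\mathfrak h=\mathfrak g$. The product map is therefore a submersion at $w$.

*Step 3: $S=\mathcal G$.* Let $\Sigma$ be an additive semigroup containing $0$ in a finite-dimensional space. If $\Sigma$ has an interior point and generates a dense convex cone, then it is the whole space. Indeed, finitely many of its elements positively span the space. Rounding coefficients shows that every point is within a fixed distance of $\Sigma$. Also, repeated sums of a ball in $\Sigma$ give arbitrarily large balls in $\Sigma$. Adding such a ball to $\Sigma$ covers the space.

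Assume that $S\mathcal G_k=\mathcal G$, which is trivial for $k=1$. Work modulo $\mathcal G_{k+1}$, and let $\Sigma=S\cap\mathcal Z_k$. An open subset of $S$ can be multiplied by an element of $S$ so as to meet $\mathcal Z_k$. So $\Sigma$ has an interior point in $\mathcal Z_k$.

For $k=1$ the cone condition was shown in Step 2. For $k\ge2$, take $x\in\mathcal G_{k-1}$ and $y\in\mathcal G$. Choose $x_\pm,y_\pm\in S$ congruent to $x^{\pm1},y^{\pm1}$ modulo $\mathcal Z_k$. By centrality,

$$x_+^m\,y_+^m\,x_-^m\,y_-^m=m^2[x,y]+mz\in\Sigma$$

for a fixed $z\in\mathcal Z_k$ and all $m\ge1$. Hence the closed convex cone of $\Sigma$ contains every $[x,y]$, and it equals $\mathcal Z_k$ by Step 1. Thus $\Sigma=\mathcal Z_k$ and $S\mathcal G_{k+1}=\mathcal G$. Induction gives $S=\mathcal G$.

*Step 4: the orders.* Each $u+\eta F_i$ equals $u+\eta F_1$ times a product of commutators $[x,y]$. Take a word representing $u+\eta F_1$. For each commutator that occurs, add four words representing $x,y,x^{-1},y^{-1}$. In the $i$-th order, arrange these four as $xyx^{-1}y^{-1}$ if that commutator is needed, and as $xx^{-1}yy^{-1}$ otherwise. □

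**Theorem 4.2** *Let $\phi$ be as in Proposition 4.2, let $\omega^*\ne0$, and let $q\ge2$ be even. In each case below there are a finite training set, a ball $\mathcal B$ about $\omega^*$, and $\eta_0>0$, such that $E$ is strictly convex on $\mathcal B$ with minimum at $\omega^*$ and the assertion holds for every $\eta\in(0,\eta_0)$.*

*(i) Let $n=2$. In one order of the examples, OGM converges to a cycle from every $\omega^0\in\mathcal B$. In another order, for every $\omega^0\in\mathcal B$ but one, the sequence $\omega^{mJ}$ stays in $\mathcal B$ and its set of limit points has diameter at least $\eta^{1/q}$.*

*(ii) Let $n=3$. For a nonempty open set of initial weights, $\omega^{mJ}$ stays in $\mathcal B$, does not converge, and has a positive Lyapunov exponent:*

$$\liminf_{m\to\infty}\frac1m\ln\|(T^m)'(\omega^0)\|>0.$$

**Proof** Let $Q=Q_0+\dots+Q_p$ with $p\ge1$, where $Q_i$ is a homogeneous polynomial field of degree $qi+1$ and $Q_p(x)=-\kappa\|x\|^{qp}x$ with $\kappa>0$. Apply Theorem 4.1 with

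$$F(\eta,u)=\sum_i\eta^{p-i}Q_i(u),\qquad N=qp+1.$$

Then $-\nabla E(\omega^*+u)=Q_p(u)+r(0,u)$. So $\omega^*$ is critical, and the Hessian is positive definite for small $u\ne0$. This gives the convexity statement.

Put $\sigma=\eta^{1/q}$ and $u=\sigma x$. By (4.3) the sweep becomes

$$x\mapsto x+\eta^{p+1}Q^\eta(x),\qquad Q^\eta(x)=Q(x)+\sigma^{-N}r(\sigma^q,\sigma x),\tag{4.5}$$

and $Q^\eta\to Q$ in $C^1$ on compact sets.

For large $C$ and small $\delta$, we have $\|F+r-Q_p\|\le\frac\kappa2\|u\|^N$ on $C\sigma\le\|u\|\le\delta$. There, for small $\eta$, a sweep reduces $\|u\|$ by at least $\frac12\eta\kappa\|u\|^N$. Hence $\mathcal B=\{\|u\|\le\delta\}$ is forward invariant, and every orbit in it enters and remains in $\{\|x\|\le C+1\}$.

(i) Take $p=\kappa=1$. Use two orders, with $Q_0(x)=-x$ and $Q_0(x)=x+x^\perp$, where $x^\perp=(-x_2,x_1)$.

In the first order, the symmetric part of $Q'$ is at most $-I$. So (4.5) is a contraction of $\{\|x\|\le C+1\}$ for small $\eta$.

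In the second order, $Q^\eta$ has a zero $x_\eta\to0$. With $y=x-x_\eta$, we have, uniformly on this ball as $\eta\to0$,

$$Q^\eta=(1-\|y\|^q)y+y^\perp+o(1)\|y\|.$$

So $\|y\|$ grows geometrically while $0<\|y\|\le\frac34$, and afterwards stays above $\frac23$. The polar angle of $y$ advances by $\eta^2(1+o(1))$ in each sweep. Thus an orbit that avoids $y=0$ has limit points at distance at least $1$ in the variable $x$. For small $\eta$ the map $T$ is injective on $\mathcal B$, so only the fixed point itself reaches $y=0$.

(ii) Take the suspension of the Plykin attractor [17, §17.2], realized as a smooth flow in a solid torus in $\{x_1>0\}$. Its angular coordinate increases at a positive rate. By hyperbolicity there are a compact neighbourhood $W$ of the attractor, a continuous cone field on $W$, and a time $\tau$ with the following properties. The time-$\tau$ map sends $W$ into its interior. Its derivative maps the cones strictly into the cones, and stretches their vectors by more than $2$. All these properties are $C^1$-open.

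The map $x\mapsto x_1^{q-1}x$ is a diffeomorphism of $\{x_1>0\}$. By the Weierstrass theorem, the suspension field can therefore be approximated in $C^1$ on the torus by $x_1$ times a polynomial map in $x_1^{q-1}x$. All terms of this approximation have degrees of the form $qi+1$. Adding $Q_p$, with $p$ large and then $\kappa$ small, gives an admissible $Q$ with the same properties.

As $\eta\to0$, the $\lfloor\tau\eta^{-p-1}\rfloor$-th iterate of (4.5) tends in $C^1$ to the time-$\tau$ map of $Q$. So it also maps $W$ into itself, preserves the cones, and stretches their vectors by more than $2$. Every orbit starting in $W$ therefore has a positive Lyapunov exponent. It winds around the torus forever, and so does not converge. □

**Remark 2** If the $E_j$ are convex and $\eta M\|\xi^j\|^2<2$ for all $j$, then $T$ is an averaged nonexpansive map, and its bounded orbits converge [18]. Together with Proposition 4.2(c) and Theorem 4.2, this gives a second exact criterion. For a smooth regression loss $\rho(O-x)$ satisfying (B2), bounded small-step OGM converges to a cycle on every training set if and only if $\rho$ is convex.

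**Remark 3** In Theorem 4.2 the Hessian at $\omega^*$ is degenerate. This is unavoidable, since near a minimum with positive definite Hessian the sweep is a contraction for small $\eta$. The theorem does not assert that $\omega^*$ is a global minimum, and it gives no bound on the number of examples.
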